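# Continuous Adaptation Does Not Improve the Worst-Start Rate of Multistep Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crowder and Wolfe found by experiment a start from which the unrestarted conjugate gradient method spirals toward the minimum at a constant rate. We show that such spirals are forced by a fixed-point theorem. The methods considered combine the last $m$ points and gradients. Their coefficients are drawn from a convex set by a rule that is invariant under rotation and change of scale and may consult a step counter of period $p$. The rule must be continuous and bounded, or else continuous on nondegenerate data and uniformly descending. From its worst start, such a method is no faster than the best fixed $p$-periodic choice of coefficients. This is proved for each positive definite quadratic with more than $p$ distinct eigenvalues, all of multiplicity at least $m$, and for the class of smooth, strongly convex functions on Hilbert space. Hence no such method converges superlinearly from every start in dimension $n\ge m(p+1)$. Moreover, for fixed $p$, every such method of conjugate gradient form needs at least of order $\kappa$ steps per digit, from some start, on some function of condition number $\kappa$.

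## Introduction

Crowder and Wolfe [1] asked whether the conjugate gradient method can do without restarts. They exhibited a quadratic in three variables and a nonstandard first direction for which each step rotates the error and multiplies its length by $3/5$. Powell [2] then proved that on a convex quadratic, from an arbitrary downhill direction, the method either terminates or converges only linearly.

These results concern one formula. They leave open whether a better formula, or a longer memory, could recover from a bad start and make restarting unnecessary.

The known general lower bounds do not decide this. Those of Nemirovsky and Yudin [3] allow arbitrary adaptation, but apply only while the number of steps is smaller than the dimension. The bound of Arjevani, Shalev-Shwartz and Shamir [4] holds for all time in a fixed dimension, but assumes constant coefficients. So does the theorem of Goujaud, Taylor and Dieuleveut [5] that the heavy-ball method, which is the conjugate gradient recurrence with frozen coefficients, is not accelerated on smooth, strongly convex functions. Slow examples for adaptive methods have been constructed for particular formulas [6] and for exact subspace searches [7].

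We prove a principle that transfers lower bounds from fixed coefficients to adaptive ones. Under the hypotheses of the next section, a method always has a self-similar orbit like that of [1], and this orbit is at least as slow as the best fixed choice of coefficients. Theorem 1 proves this for quadratics with multiple eigenvalues, and Theorem 2 for smooth, strongly convex functions on Hilbert space.

We then supply the bounds for fixed coefficients. On quadratics, the bound of [4] carries over to adaptive methods, including limited-memory BFGS with exact line searches and Anderson acceleration. For convex functions we extend the theorem of [5] to periodic coefficients. This gives Theorem 3, which covers every admissible choice of conjugate gradient formula and step length.

As in [1], the slow start is not the standard one. An example below shows that in this generality it cannot be.

## Methods with limited memory

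Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal F$ be the class of continuous functions $f$, on real Hilbert spaces, for which $f-\frac\mu2|x|^2$ and $\frac L2|x|^2-f$ are convex. These are the $\mu$-strongly convex functions with $L$-Lipschitz gradient. Unless stated otherwise, the origin is placed at the minimizer and $f(0)=0$. For a quadratic $\frac12x^TQx$, we take $\mu$ and $L$ to be the extreme eigenvalues of $Q$.

Write $g_k=\nabla f(x_k)$. We consider the recurrence

$$x_{k+1}=\sum_{j=0}^{m-1}\left(a_{kj}x_{k-j}-b_{kj}g_{k-j}\right),\qquad \sum_j a_{kj}=1. \tag{1}$$

The conjugate gradient recursion $x_{k+1}=x_k+t_kd_k$, $d_k=-g_k+s_{k-1}d_{k-1}$ is the special case

$$x_{k+1}=x_k-t_kg_k+\beta_k(x_k-x_{k-1}), \tag{2}$$

where $\beta_k=t_ks_{k-1}/t_{k-1}$.

Let $\theta_k$ list the coefficients of step $k$ and any auxiliary scalars that the method keeps. It ranges over a given convex set $\Theta$ of finite dimension.

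The method may inspect the last $h\ge m$ points and gradients. For $w\in\mathbb R^{2h}$, let $W_kw$ be the linear combination of $x_k,\dots,x_{k-h+1},g_k,\dots,g_{k-h+1}$ with weights $w$. The *data* at step $k$ are the two functions of $w$

$$D_k=\left(\frac{|W_kw|^2}{\nu_k},\ \frac{f(W_kw)}{\nu_k}\right),\qquad \nu_k=\sum_{j=0}^{h-1}|x_{k-j}|^2. \tag{3}$$

The method stops if $\nu_k=0$. Up to a common scale, the data contain all inner products of the stored vectors and all values of $f$ on their span. They therefore determine exact line searches, and even the distance to the solution. We give data the topology of pointwise convergence, which for these convex functions is the same as locally uniform convergence.

A *method of period $p$* is a rule

$$\theta_k=\varphi_k(\theta_{k-1},D_k),\qquad \varphi_{k+p}=\varphi_k. \tag{4}$$

A continued method, in the sense of [1], has $p=1$. A method restarted every $p$ steps has period $p$. A *start* consists of $x_{1-h},\dots,x_0$ and $\theta_{-1}$.

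We call the method *admissible* if one of the following holds for the function or class under discussion.

**(A)** The set $\Theta$ is compact and each $\varphi_k$ is continuous.

**(B)** The set $\Theta$ contains the gradient step $x_{k+1}=x_k-g_k/L$, and $\varphi_k$ depends only on $D_k$. On data with $f(x_{k-h+1})>\dots>f(x_k)>0$, it is continuous and gives $f(x_{k+1})\le\gamma f(x_k)$ for a constant $\gamma<1$.

Condition (B) accommodates formulas whose denominators vanish on degenerate data. We first prove the theorems under (A), and treat (B) in the section on descent rules.

## The problem

The *rate* of an orbit is $\limsup|x_k|^{1/k}$. A *schedule* is an element $\theta=(\theta_0,\dots,\theta_{p-1})$ of $\Theta^p$, repeated periodically without regard to the data. We ask whether an admissible rule can guarantee a better rate than every schedule.

A *spiral of ratio $r>0$* is a sequence $(x_k)_{k\in\mathbb Z}$, not identically zero, such that for some orthogonal operator $R$

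$$x_{k+p}=r^pRx_k\ \text{ for all }k,\qquad f(r^pRx)=r^{2p}f(x)\ \text{ for all }x. \tag{5}$$

Its rate is $r$. Also $g_{k+p}=r^pRg_k$, so its data are periodic. If it satisfies (1), then every $\nu_k$ is positive, since $m$ consecutive zeros would make it vanish identically. When $p=1$, we have $f(x_{k+1})/f(x_k)=r^2$ at every step.

Each schedule generates some spirals, and the rule responds to each spiral with a new schedule. If the response is the schedule we began with, the spiral is an orbit of the method. The following lemma provides such a coincidence.

**Lemma 1.** *Let $P\subset\mathbb R^d$ be nonempty, compact and convex. Let $C$ be a compact convex subset of a Hausdorff locally convex space. Suppose $\Gamma\subset P\times C$ is closed and every section $\{S:(\theta,S)\in\Gamma\}$ is nonempty and convex. Then for each continuous $\Phi:\Gamma\to P$ there is $(\theta,S)\in\Gamma$ with $\Phi(\theta,S)=\theta$.*

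*Proof.* Extend $\Phi$ to a continuous map $P\times C\to P$ by Tietze's theorem followed by projection onto $P$. The correspondence

$$(\theta,S)\mapsto\{\Phi(\theta,S)\}\times\{S':(\theta,S')\in\Gamma\}$$

has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [8], such a correspondence on a compact convex set has a fixed point. ∎

## Example: Two eigenvalues and one stored point

Let $Q$ have only the eigenvalues $\mu$ and $L$. Let $u\in[0,1]$ be the fraction of $|x|^2$ lying in the $\mu$-eigenspace, and consider $x_+=x-t(u)Qx$ with $t$ continuous.

If $t(u)=2/(\mu+L)$ for some $u$, that value of $u$ reproduces itself, and the error shrinks by $(\kappa-1)/(\kappa+1)$ at every step. Otherwise $t$ is everywhere smaller or everywhere larger than $2/(\mu+L)$. An eigenvector for $\mu$ or for $L$, respectively, then does worse.

Yet termination in two steps can be obtained in each of three ways.

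1. *A discontinuity.* Take $t=1/\mu$ if $u>0$, and $t=1/L$ if $u=0$.
2. *A long enough counter.* Take $p=2$, and alternate $t=1/\mu$ with $t=1/L$.
3. *A prescribed start.* Keep a scalar $c\in[-1,1]$ and reverse its sign at each step. Let $t$ be affine in $c$, with end values $1/L$ and $1/\mu$, and insist on starting from $c=1$.

Thus continuity, a bound on the period, and freedom to choose the start are all needed in Theorem 1. The obstruction is akin to Lamport's principle that a continuous device cannot make a discrete decision in bounded time [9].

## Theorem: On a quadratic, the worst start gives at best linear convergence

Replace $g_k$ by $\lambda x_k$ in (1). Step $k$ then multiplies the column $(x_k,\dots,x_{k-m+1})^T$ by a companion matrix $A_k-\lambda e_1b_k^T$, and $A_k$ fixes the vector of ones. For a schedule $\theta$, let $Z(\lambda)$ be the product of these matrices over steps $0,\dots,p-1$. Let $\rho(\theta,\lambda)$ be the $p$th root of its spectral radius.

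For a finite set $\Lambda$ of positive numbers, put

$$\rho_\Lambda(\theta)=\max_{\lambda\in\Lambda}\rho(\theta,\lambda),\qquad \varepsilon_N=\min_{\deg P\le N,\ P(0)=1}\ \max_{\lambda\in\Lambda}|P(\lambda)|.$$

If $1\le N<|\Lambda|$, then $0<\varepsilon_N<1$. The next lemma extends to periodic coefficients the argument of [4], which is the case $N=p=1$.

**Lemma 2.** *If $N<|\Lambda|$ is a positive multiple of $p$, then every schedule satisfies*

$$\rho_\Lambda(\theta)^N\ \ge\ \tanh\left(\tfrac1m\operatorname{artanh}\varepsilon_N\right)\ \ge\ \varepsilon_N/m. \tag{6}$$

*Proof.* Let $\chi(\lambda)=\det(I-Z(\lambda)^{N/p})$. If each of the $N$ factors is given its own variable $\lambda$, each variable enters through a matrix of rank at most one. The determinant is then affine in each variable, so $\deg\chi\le N$. Also $\chi(0)=0$.

Put $\xi=\rho_\Lambda(\theta)^N$. We may suppose $\xi<1$. Factoring the determinant over the eigenvalues gives $(1-\xi)^m\le\chi\le(1+\xi)^m$ on $\Lambda$. The polynomial

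$$P=1-\frac{2\chi}{(1+\xi)^m+(1-\xi)^m}$$

has $P(0)=1$ and $|P|\le\tanh(m\operatorname{artanh}\xi)$ on $\Lambda$. This proves the first inequality. The second follows from the concavity of $\tanh$ on $[0,\infty)$. ∎

**Theorem 1.** *Let $f(x)=\frac12x^TQx$, with $Q$ positive definite. Suppose the set $\Lambda$ of eigenvalues of $Q$ has more than $p$ elements, each of multiplicity at least $m$. Then every admissible method of period $p$ has on $f$ a spiral orbit of ratio*

$$r\ \ge\ r_*=\inf_{\theta\in\Theta^p}\rho_\Lambda(\theta)>0.$$

*Proof under (A).* Lemma 2 gives $r_*>0$. Let $C$ consist of the families $G=(G_\lambda)_{\lambda\in\Lambda}$ of real positive semidefinite $m\times m$ matrices whose traces sum to one. Let $\Gamma\subset\Theta^p\times C$ be defined by

$$Z(\lambda)\,G_\lambda\,Z(\lambda)^T=\rho_\Lambda(\theta)^{2p}\,G_\lambda\qquad(\lambda\in\Lambda). \tag{7}$$

The spectral radius is continuous, so $\Gamma$ is closed. Its sections are convex. They are also nonempty: choose $\lambda$ attaining $\rho_\Lambda(\theta)$ and a complex unit eigenvector $v$ of $Z(\lambda)$ for an eigenvalue of greatest modulus. Then take $G_\lambda=\operatorname{Re}vv^*$ and the other matrices zero.

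Let $(\theta,G)\in\Gamma$ and $r=\rho_\Lambda(\theta)$. Because the multiplicities are at least $m$, there are points $x_0,\dots,x_{1-m}$ whose projections on each eigenspace have Gram matrix $G_\lambda$. Run the schedule from these points.

By (7), the projections of $r^{-p}x_p,\dots,r^{-p}x_{p+1-m}$ have the same Gram matrices. Hence there is an orthogonal $R$, preserving every eigenspace, with $x_{p-j}=r^pRx_{-j}$ for $0\le j<m$. Since $R$ commutes with $Q$, induction gives $x_{k+p}=r^pRx_k$ for all later $k$. We use this relation to define the earlier terms, and obtain a spiral satisfying (1) for all $k$.

Its data are periodic, and computing them at indices $k\ge h$ shows that they are continuous functions of $(\theta,G)$. Define

$$\Phi=\big(\varphi_k(\theta_{k-1},D_k)\big)_{k=0}^{p-1},\qquad \theta_{-1}=\theta_{p-1}. \tag{8}$$

At the point supplied by Lemma 1, the spiral satisfies (4) as well as (1). ∎

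**Corollary.** *(a) Let $N$ be a positive multiple of $p$, and let $n\ge m(N+1)$. There is a quadratic on $\mathbb R^n$, of condition number $\kappa$, on which every admissible method of period $p$ has a spiral orbit with*

$$r\ \ge\ m^{-1/N}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*(b) If $p=1$, the spiral of Theorem 1 has*

$$r\ \ge\ \frac{\kappa^{1/m}-1}{\kappa^{1/m}+1}. \tag{9}$$

*For each $m$, this is the best bound valid for all admissible methods when $Q$ has two distinct eigenvalues.*

*Proof.* For (a), let $\Lambda$ be the $N+1$ extreme points of the Chebyshev polynomial of degree $N$ on $[\mu,L]$. By alternation, $\varepsilon_N=2\sigma^N/(1+\sigma^{2N})\ge\sigma^N$, where $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Now apply (6).

For (b), apply (6) with $\varepsilon_1=(\kappa-1)/(\kappa+1)$. To obtain equality, let $r$ be the right side of (9). Choose constants $a_j,b_j$ so that $z^m-\sum_j(a_j-\lambda b_j)z^{m-1-j}$ equals $(z-r)^m$ at $\lambda=\mu$ and $(z+r)^m$ at $\lambda=L$. The requirement $\sum a_j=1$ becomes $L(1-r)^m=\mu(1+r)^m$, which holds. ∎

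Taking $N=p$ in (a) shows that superlinear convergence from every start, on every positive definite quadratic in $n$ variables, requires $m(p+1)>n$. Taking $N$ large shows that the classical Chebyshev lower bound nearly persists for all time in a fixed dimension.

## Theorem: On strongly convex functions, adaptation does not improve the worst case

Let $\rho_{\mathcal F}(\theta)$ be the supremum of the rates of the schedule $\theta$ over all $f\in\mathcal F$ and all starts. It is at least $\rho(\theta,\lambda)$ for every $\lambda\in[\mu,L]$. By Lemma 2 it is therefore bounded away from zero.

**Theorem 2.** *For every admissible method of period $p$, there is a function $f\in\mathcal F$ on which the method has a spiral orbit of ratio*

$$r\ \ge\ r_*=\inf_{\theta\in\Theta^p}\rho_{\mathcal F}(\theta).$$

A schedule is itself a continuous rule. Thus, for compact $\Theta$, the infimum of the worst-case rate is the same over admissible methods as over schedules.

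The space may be infinite-dimensional. However, restricting $f$ to the span of the points and gradients involved reproduces the first $K$ steps in dimension at most $2(K+h)$.

For the proof we need a convex set to replace the Gram matrices $G_\lambda$. The convexity of Gram descriptions of worst cases is familiar from performance estimation [10]. Here we record the whole function as well.

Let $V$ be the real vector space with basis symbols $\mathbf x_k,\mathbf g_k$ $(k\in\mathbb Z)$, and let $\tau$ increase every index by $p$. A *model of ratio $r>0$* is a pair $S=(q,F)$ of real functions on $V$ with the following properties.

1. The function $q$ is a positive semidefinite quadratic form, with bilinear form $\langle\cdot,\cdot\rangle_q$. The functions $F-\frac\mu2q$ and $\frac L2q-F$ are convex and nonnegative.
2. $q(\tau w)=r^{2p}q(w)$ and $F(\tau w)=r^{2p}F(w)$ for all $w$.
3. $F(\mathbf x_k+w)\ge F(\mathbf x_k)+\langle\mathbf g_k,w\rangle_q$ for all $k$ and $w$.
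4. $\sum_{k=0}^{p-1}r^{-2k}q(\mathbf x_k)=1$.

The model *obeys* a schedule if $q(\mathbf e_k)=0$ for all $k$, where

$$\mathbf e_{k+1}=\mathbf x_{k+1}-\sum_j\left(a_{kj}\mathbf x_{k-j}-b_{kj}\mathbf g_{k-j}\right).$$

Every spiral gives a model, by substitution and normalization. Conversely, given a model, complete $V/\{q=0\}$ to a Hilbert space. Since $F$ is convex and $0\le F\le\frac L2q$, it is Lipschitz for $\sqrt q$ on bounded sets. It therefore defines a continuous function $f$ on the completion. Property 1 gives $f\in\mathcal F$, property 3 gives $\nabla f(\mathbf x_k)=\mathbf g_k$, and property 2 gives (5) with $R=r^{-p}\tau$. So every model comes from a spiral, and that spiral satisfies (1) if the model obeys the schedule.

Let $r$ range over a compact subset of $(0,\infty)$. Properties 2 and 4 bound each $q(\mathbf x_k)$, and $q(\mathbf g_k)\le L^2q(\mathbf x_k)$. Hence each $q(w)$ and $F(w)$ is bounded, and the models lie in a product $C$ of compact intervals. All the conditions above are closed in $(\theta,r,S)$ under pointwise convergence. For fixed $\theta$ and $r$, they are linear equations and inequalities in $S$.

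The next lemma shows that the attainable ratios fill an interval. Its proof uses the homotopy argument of Megretski and Rantzer [11]. Related exactness results for fixed coefficients appear in [12] and, for Nesterov's method, in [13].

**Lemma 3.** *If $r>0$ and $\rho(\theta,\mu)\le r\le\rho_{\mathcal F}(\theta)$, some model of ratio $r$ obeys $\theta$.*

*Proof.* Put $f_0=\frac\mu2|x|^2$. If $r=\rho(\theta,\mu)$, a dominant eigenvector of $Z(\mu)$ gives a spiral for $f_0$ in the complex plane. By compactness, it remains only to treat $\rho(\theta,\mu)<r<\rho_{\mathcal F}(\theta)$.

Suppose that no model of ratio $r$ obeys $\theta$. Again by compactness, there is $c>0$ such that every model of ratio $r$ has

$$\sum_{k=0}^{p-1}r^{-2k}q(\mathbf e_k)\ge c^2. \tag{10}$$

Consider arbitrary sequences $x=(x_k)$, in a Hilbert space, that vanish for $k\le-m$. Put $\|x\|^2=\sum_kr^{-2k}|x_k|^2$, and let $\|x\|_K^2$ be the same sum over $k\le K$. Given $f\in\mathcal F$, let $J$ be the linear map sending $\mathbf x_k$ to $x_k$ and $\mathbf g_k$ to $\nabla f(x_k)$. Let $E_fx=(J\mathbf e_k)$ be the sequence of defects in (1).

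If $0<\|x\|<\infty$, define

$$q(w)=\frac1{\|x\|^2}\sum_{j\in\mathbb Z}r^{-2jp}|J\tau^jw|^2,\qquad F(w)=\frac1{\|x\|^2}\sum_{j\in\mathbb Z}r^{-2jp}f(J\tau^jw).$$

The sums converge because $|\nabla f(y)|\le L|y|$ and $0\le f(y)\le\frac L2|y|^2$. Properties 1 and 3 hold term by term, and properties 2 and 4 follow by reindexing. Thus (10) gives

$$c\|x\|\le\|E_fx\|\qquad\text{whenever }\|x\|<\infty. \tag{11}$$

Call $f$ *stable* if $\|E_fx\|<\infty$ implies $\|x\|<\infty$. The function $f_0$ is stable. Indeed, for $f_0$ the recurrence is linear, and the influence of defect $j$ on $x_k$ is $O(r_1^{\,k-j})$ for some $r_1<r$. Young's convolution inequality then applies.

Let $f$ be stable and $x$ arbitrary. Replace the defects after index $K$ by zero and solve the recurrence. The solution agrees with $x$ up to index $K$ and has finite norm. By (11),

$$c\|x\|_K\le\|E_fx\|_K\qquad\text{for all }K.$$

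Now suppose $\tilde f\in\mathcal F$ satisfies $|\nabla\tilde f(y)-\nabla f(y)|\le\eta|y|$ for all $y$. Then $\|E_{\tilde f}x-E_fx\|_K\le B\eta\|x\|_K$, where $B$ depends only on $\theta$ and $r$. If $B\eta\le c/2$, it follows that $\frac c2\|x\|_K\le\|E_{\tilde f}x\|_K$ for all $K$, so $\tilde f$ is stable.

Any $f\in\mathcal F$ is reached from $f_0$ by finitely many such moves along the segment joining them. Hence every $f$ is stable. An orbit of the schedule, extended backward by zero, has only finitely many nonzero defects. Its norm is therefore finite, and its rate is at most $r$. This contradicts $r<\rho_{\mathcal F}(\theta)$. ∎

*Proof of Theorem 2 under (A).* Put

$$r(\theta)=\max\{\rho(\theta,\mu),\,r_*\}.$$

This function is continuous and positive, and it lies between $\rho(\theta,\mu)$ and $\rho_{\mathcal F}(\theta)$. Let $\Gamma$ consist of the pairs $(\theta,S)$ in which $S$ is a model of ratio $r(\theta)$ obeying $\theta$. Then $\Gamma$ is closed in $\Theta^p\times C$. Its sections are convex, and by Lemma 3 they are nonempty.

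The data $D_k$ are normalized restrictions of $(q,F)$, so (8) defines a continuous map on $\Gamma$. Lemma 1 gives a model whose spiral satisfies both (1) and (4). Its ratio is $r(\theta)\ge r_*$. ∎

## Theorem: Conjugate gradient methods of bounded period are not accelerated

**Theorem 3.** *For every admissible method of the form (2) and of period $p$, there is $f\in\mathcal F$ on which the method has a spiral orbit with*

$$r^p\ \ge\ 1-\frac{10^5\,p^5}{\kappa}. \tag{12}$$

For fixed $p$, this orbit needs $\Omega(\kappa)$ steps to gain a digit. A guarantee of $O(\sqrt\kappa)$ steps per digit from every start requires $p=\Omega(\kappa^{1/8})$.

We have not tried to optimize the constant or the exponent. Some dependence on $p$ is necessary, since the step schedules of Altschuler and Parrilo [14] need only $O(\kappa^{0.79})$ steps per digit, with $\beta_k=0$.

By Theorem 2 it suffices to bound $\rho_{\mathcal F}(\theta)$ for schedules. For $p=1$ this was done in [5], with a much better constant, by constructing cycles on roots of unity. We borrow that idea. For general $p$ the cycle is not a regular polygon, and we need an interpolation lemma that is independent of the positions of the points. It rests on Asplund's observation about the cyclic monotonicity of rotations [15]. In this lemma the minimizer need not be at the origin.

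**Lemma 4.** *Let $x_1,\dots,x_N\in\mathbb C=\mathbb R^2$, with $N\ge2$. Suppose $\lambda\in\mathbb C\setminus\{\mu,L\}$ satisfies*

$$\left|\arg\frac{\lambda-\mu}{L-\lambda}\right|\le\frac\pi N.$$

*Then some $f\in\mathcal F$ on $\mathbb R^2$ has $\nabla f(x_j)=\lambda x_j$ for all $j$.*

*Proof.* Put $c=(\lambda-\mu)/(L-\lambda)$, $u_j=(L-\lambda)x_j$ and $v_j=cu_j$. Take a cycle of $\ell\le N$ of these points and relabel it by $j$ modulo $\ell$. Expanding $u_j=\sum_l\hat u_l\zeta^{lj}$ with $\zeta=e^{2\pi i/\ell}$, we find

$$\sum_j\langle v_j,u_j-u_{j+1}\rangle=\ell\sum_l|\hat u_l|^2\operatorname{Re}\big(\bar c(1-\zeta^l)\big)\ge0,$$

because $|\arg(1-\zeta^l)|\le\pi/2-\pi/\ell$ when $\zeta^l\ne1$. Longer cycles split into cycles of this kind. The pairs $(u_j,v_j)$ are thus cyclically monotone, so there is a closed proper convex function $U$ with $v_j\in\partial U(u_j)$ [16, Theorem 24.8].

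The envelope $U_1(y)=\min_u\{U(u)+\frac12|y-u|^2\}$ is convex, has a 1-Lipschitz gradient, and satisfies $\nabla U_1(u_j+v_j)=v_j$. Since $u_j+v_j=(L-\mu)x_j$, we may take

$$f(x)=\frac\mu2|x|^2+\frac{U_1((L-\mu)x)}{L-\mu}.\qquad∎$$

*Proof of Theorem 3.* Fix a schedule and put $\xi=\rho_{\mathcal F}(\theta)^p>0$. We prove $1-\xi\le10^5p^5/\kappa$. We may assume $\xi<1$ and $\kappa\ge32p^2$.

The determinant $\Delta=\prod_k\beta_k$ of the $2\times2$ matrix $Z(\lambda)$ does not depend on $\lambda$. Put

$$\delta=1-\Delta,\qquad \chi(\lambda)=\det(I-Z(\lambda))=1+\Delta-\operatorname{tr}Z(\lambda),\qquad M=\max_{[\mu,L]}\chi.$$

As in Lemma 2, $\deg\chi\le p$ and $\chi(0)=0$. For $\lambda\in[\mu,L]$ the eigenvalues of $Z(\lambda)$ have modulus at most $\xi$. Hence $|\Delta|\le\xi^2$, and $0<\chi<2(1+\Delta)$ on this interval.

*Step 1: fast convergence requires $M/\delta$ to be large.* The inequality $\det(\xi I-Z(\mu))\ge0$ gives

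$$(1-\xi)(1-\Delta/\xi)\le\chi(\mu).$$

Here $1-\Delta/\xi\ge\delta/2$. This is clear if $\Delta\le0$, and otherwise follows from $\Delta/\xi\le\sqrt\Delta$.

Let $M_0=\max_{[0,L]}|\chi|$. Markov's inequality gives $|\chi'|\le2p^2M_0/L$ on $[0,L]$. Therefore $|\chi|\le2p^2M_0/\kappa\le M_0/16$ on $[0,\mu]$. It follows that $M_0=M$, and that

$$\chi(\mu)\le\frac M{16},\qquad 1-\xi\le\frac{4p^2M}{\kappa\delta}. \tag{13}$$

It remains to show that $M<16000\,p^3\delta$. Suppose the contrary. We shall construct a cycle.

*Step 2: choice of a rational frequency.* Put $Y(\omega)=(1+\Delta)(1-\cos\omega)$, and define $\alpha\in(0,\pi)$ by $Y(\alpha)=M$. Then $M\le(1+\Delta)\alpha^2/2$. On $[\alpha/4,\alpha/2]$, concavity of the sine gives

$$\frac M{16}\le Y<M,\qquad Y'\ge\frac{(1+\Delta)\alpha}{2\pi}\ge\frac M{\pi\alpha}.$$

Let $K=\lceil8\pi(p+2)/\alpha\rceil$, so that $24\le K\le25\pi p/\alpha$. The interval $[\alpha/4,\alpha/2]$ contains at least $p+2$ multiples of $2\pi/K$. Their images under $Y$ are at least $2\eta$ apart, where $\eta=M/(25\pi p)$.

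The complex critical values of $\chi$, together with $\chi(\mu)$ and $\chi(L)$, number at most $p+1$. So for one of these multiples $\omega$, the open disk of radius $\eta$ about $y_0=Y(\omega)$ contains none of them.

By (13) and the intermediate value theorem, $y_0=\chi(\lambda_0)$ for some $\lambda_0\in(\mu,L)$. On the disk, $\chi$ has a univalent inverse branch $\psi$ with $\psi(y_0)=\lambda_0$. This branch omits $\mu$ and $L$.

*Step 3: construction of the cycle.* Put $z=e^{i\omega}$ and

$$y=1+\Delta-z-\Delta/z=y_0-i\delta\sin\omega,\qquad \epsilon=|y-y_0|/\eta.$$

Since $|y-y_0|\le\delta\alpha/2$, we have

$$5Kp\,\epsilon\le\tfrac52(25\pi)^2p^3\delta/M\le1.$$

We use two theorems of Koebe [17, Chapter 2]. If $u$ is univalent on the unit disk, with $u(0)=0$ and $u'(0)=1$, then its image contains the disk of radius $1/4$ about zero, and $|u(w)|\le|w|/(1-|w|)^2$.

Let $d=\min(\lambda_0-\mu,L-\lambda_0)$. The first theorem gives $\eta|\psi'(y_0)|\le4d$. The second shows that $\lambda=\psi(y)$ satisfies

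$$|\lambda-\lambda_0|\le\frac{4d\epsilon}{(1-\epsilon)^2}\le5d\epsilon\le\frac d{Kp}.$$

Thus $\lambda-\mu$ and $L-\lambda$ both have arguments of modulus at most $\pi/(2Kp)$.

The matrix $Z(\lambda)$ has trace $z+\Delta/z$ and determinant $\Delta$, so $z$ is an eigenvalue. Hence (2), with $g_k=\lambda x_k$, has a nonzero complex solution with $x_{k+p}=zx_k$. This solution has period $Kp$, and it is not constant because $z\ne1$. By Lemma 4 with $N=Kp$, it is an orbit of the schedule on a function in $\mathcal F$. This contradicts $\xi<1$. ∎

## Descent rules

*Proof of Theorems 1 and 2 under (B).* Let $r_*$ be the infimum in the theorem concerned. Consider models of ratio at least $r_*$, and in Theorem 1 only those coming from spirals of the given quadratic. Write $F_k=F(\mathbf x_k)$.

Let $\theta^\circ$ be the gradient step, which multiplies $f$ by at most $1-1/\kappa$. Increase $\gamma$ if necessary so that $\gamma\ge1-1/\kappa$, and choose $\gamma'\in(\gamma,1)$.

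Let $\mathcal K$ be the set of these models with $F_{k+1}\le\gamma F_k$ for all $k$, and define $\mathcal K'$ likewise with $\gamma'$. Their ratios lie in $[r_*,1]$, so both sets are compact. In the quadratic case this follows from compactness of the normalized tuples $(r,R,x_0,\dots,x_{p-1})$.

On $\mathcal K'$ every $F_k$ is positive, since one zero would force all to vanish. The $F_k$ therefore decrease strictly, and the rule is continuous there. The convex hull $\Theta'$ of $\theta^\circ$ and all values $\varphi_k(D_k)$ on $\mathcal K'$ is a compact subset of $\Theta$.

The continuous function $e(S)=\min_{0\le k<p}(\gamma'F_k-F_{k+1})$ is at least some $c>0$ on $\mathcal K$. Let $\vartheta(S)$ be $e(S)/c$ truncated to $[0,1]$. Then $\vartheta=1$ on $\mathcal K$, and $\vartheta=0$ off $\mathcal K'$.

Construct $\Gamma$ as before, using $\Theta'$, but replace (8) by the continuous map

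$$\Phi_k=\vartheta\,\varphi_k(D_k)+(1-\vartheta)\,\theta^\circ,$$

in which the first term is omitted when $\vartheta=0$. At the point given by Lemma 1, each $x_{k+1}$ is a convex combination of points where $f\le\gamma f(x_k)$. By convexity of $f$, the model lies in $\mathcal K$. Hence $\vartheta=1$, and the spiral is an orbit of the original rule. ∎

Condition (B) holds for exact line searches along any direction whose coefficients are continuous on the data in (B) and whose angle with $-g_k$ has cosine at least some $c>0$. One may take $\gamma=1-c^2/\kappa$. Periodic restarts along $-g_k$ preserve this property. We give two instances, followed by one method that needs a further argument. Write $u=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$.

*The method of [1].* Use the direction of Hager and Zhang [18],

$$d=-g_k+\left(\frac{g_k^Ty}{u^Ty}-\frac{2|y|^2\,g_k^Tu}{(u^Ty)^2}\right)u.$$

It satisfies $g_k^Td\le-\frac78|g_k|^2$ and $|d|\le(1+\kappa+2\kappa^2)|g_k|$, so (B) holds. On the resulting spiral every line search is exact, so $g_k^Tu=0$. The formula then reduces to the Hestenes–Stiefel formula used in [1].

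*Limited-memory BFGS* [19]. With $\ell$ stored pairs, this has the form (1) with $m=h=\ell+1$. Its coefficients are continuous when the stored steps are nonzero. Each update of the inverse Hessian approximation $H$ satisfies

$$\|H_+\|\le(1+\kappa)^2\|H\|+1/\mu,\qquad \|H_+^{-1}\|\le\|H^{-1}\|+L.$$

So with initial matrix $I$ or $(u^Ty/y^Ty)I$ and exact line searches, (B) holds. In particular, (9) applies for every memory size, on a quadratic with two distinct eigenvalues in dimension $2\ell+2$.

*Anderson acceleration* [20]. Here $x_{k+1}=\sum_ja_j(x_{k-j}-g_{k-j}/L)$, where $a$ minimizes $|\sum_ja_jg_{k-j}|^2$ subject to $\sum_ja_j=1$. We show that it too has a spiral satisfying (9), for any $Q$ as in Theorem 1 with $p=1$.

Take $h=m$ and add $\eta\nu_k|a|^2$ to the quantity minimized. The new rule satisfies (A), so it has a spiral satisfying (9), which we normalize by $|x_0|=1$. The numbers $\nu_0$ are bounded independently of $\eta$, and

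$$r|g_0|=|g_1|\le(1-1/\kappa)\left(|g_0|^2+\eta\nu_0\right)^{1/2}.$$

As $\eta\to0$, a subsequence of the triples $(r,R,x_0)$ therefore converges. The limiting ratio is less than one and satisfies (9).

Suppose the $m-1$ successive differences of $g_{1-m},\dots,g_0$ were dependent in the limit. Since $rR-I$ is invertible, the minimal polynomial of $rR$ relative to $g_{1-m}$ would have degree less than $m$. It does not vanish at $1$, so it would supply weights with $\sum a_j=1$ and $\sum a_jg_{-j}=0$. Comparison with these weights in the regularized problems would give $r\to0$, contrary to (9).

The differences are thus independent. The regularized minimizers converge to the unique unregularized one, and the limiting spiral is an orbit of Anderson's method.

## Conclusion

The spiral of Crowder and Wolfe is an instance of a general phenomenon. An admissible method can always be started so that its coefficients settle into a fixed periodic pattern, and it then does no better than the best such pattern chosen in advance. On quadratics this excludes superlinear convergence from every start unless $m(p+1)$ exceeds the dimension. On smooth, strongly convex functions in Hilbert space, it excludes acceleration from every start for all admissible conjugate gradient methods of bounded period.

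These are statements about the worst start. The spirals may be unstable, and we claim nothing about typical starts. We also do not know how far the multiplicities in Theorem 1 can be lowered, or the correct power of $p$ in (12).

## References

1. H. Crowder and P. Wolfe, "Linear Convergence of the Conjugate Gradient Method," *IBM J. Res. Develop.* **16**, 431–433 (1972).
2. M. J. D. Powell, "Some Convergence Properties of the Conjugate Gradient Method," *Math. Programming* **11**, 42–49 (1976).
3. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
4. Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On Lower and Upper Bounds in Smooth and Strongly Convex Optimization," *J. Mach. Learn. Res.* **17** (2016).
5. B. Goujaud, A. Taylor and A. Dieuleveut, "Provable Non-Accelerations of the Heavy-Ball Method," arXiv:2307.11291 (2023).
6. S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses," arXiv:2301.01530 (2023).
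7. I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter," arXiv:2611.00727 (2026).
8. I. L. Glicksberg, "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proc. Amer. Math. Soc.* **3**, 170–174 (1952).
9. L. Lamport, "Buridan's Principle," *Found. Phys.* **42**, 1056–1066 (2012).
10. A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," *Math. Programming* **161**, 307–345 (2017).
11. A. Megretski and A. Rantzer, "System Analysis via Integral Quadratic Constraints," *IEEE Trans. Automat. Control* **42**, 819–830 (1997).
12. A. Kharitenko and C. W. Scherer, "On the Exactness of a Stability Test for Discrete-Time Lur'e Systems with Slope-Restricted Nonlinearities," *IEEE Trans. Automat. Control* **69** (2024).
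13. S. Pokutta and B. Stellato, "The Exact Worst-Case Asymptotic Rate of Nesterov Acceleration for Strongly Convex Optimization," arXiv:2610.15125 (2026).
14. J. M. Altschuler and P. A. Parrilo, "Acceleration by Stepsize Hedging: Multi-Step Descent and the Silver Stepsize Schedule," *J. ACM* **72** (2025).
15. E. Asplund, "A Monotone Convergence Theorem for Sequences of Nonlinear Mappings," *Proc. Sympos. Pure Math.* **18**, Part 1, 1–9 (1970).
16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
17. P. L. Duren, *Univalent Functions*, Springer, 1983.
18. W. W. Hager and H. Zhang, "A New Conjugate Gradient Method with Guaranteed Descent and an Efficient Line Search," *SIAM J. Optim.* **16**, 170–192 (2005).
19. D. C. Liu and J. Nocedal, "On the Limited Memory BFGS Method for Large Scale Optimization," *Math. Programming* **45**, 503–528 (1989).
20. D. G. Anderson, "Iterative Procedures for Nonlinear Integral Equations," *J. ACM* **12**, 547–560 (1965).
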